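# Disconnected Chebyshev Suns and Selections of the Intersection Operator without Uniform Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the intersection of a bounded convex body $C$ with a closed set $A$ satisfying the support condition, when $C$ is not uniformly convex. We prove that every nonempty compact metric space is homeomorphic to a retract of a Chebyshev sun in the nonseparable space $\ell_1(\mathfrak c)$. In particular, Chebyshev suns and strict suns can be disconnected, and the support condition does not guarantee continuous selections even when all nearest points exist and are unique. On the other hand, a uniform version of the support condition suffices in every Banach space, without compactness assumptions, provided that $A$ meets the interior of $C$. The intersection is then Hausdorff continuous, is a retract of $C$, and has continuous selections whenever the parameter space is an absolute neighborhood retract.

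*Keywords:* Support condition, Chebyshev set, strict sun, multifunction, selection, retract

*Mathematics Subject Classification:* 41A65, 46B20, 54C65

## 1. Introduction

Let $A(t)$ and $C(t)$ be subsets of a Banach space that depend continuously on a parameter. When is $F(t)=A(t)\cap C(t)$ continuous, and when does it have a continuous selection? For convex sets, an interior point assumption gives an answer in every Banach space (Moreau [14], Michael [12]). Balashov and Repovš [4], [5] used uniform convexity of $C(t)$ instead. Ivanov [9] obtained both properties for uniformly convex $C(t)$ and nonconvex $A(t)$ such that $rA(t)$, with $r\in(0,1)$, satisfies the support condition with respect to $C(t)$.

The support condition makes sense for every convex body, whereas uniformly convex bodies exist only in superreflexive spaces. We ask what the condition implies by itself.

This leads to a classical problem of approximation theory. The proximinal sets satisfying the support condition with respect to all balls are exactly the strict suns, and a positive answer would make all of them connected. Brown [6], improving a result of Koshcheev, proved that suns in finite dimensional spaces are path-connected. Koshcheev [11] constructed a disconnected sun in an infinite dimensional space. Disconnected Chebyshev sets were found by Dunham [7] and Klee [10], but they have isolated points and therefore are not suns. See [2] for a survey. To our knowledge, it has remained open whether a strict sun, or even a Chebyshev sun, can be disconnected.

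We show that it can. In fact, any nonempty compact metric space occurs as a retract of a Chebyshev sun in $\ell_1(\mathfrak c)$ with its usual norm, where $\mathfrak c$ is the cardinality of the continuum. From Klee [10] we take the idea of assigning a new coordinate to each point not yet treated. The additional ingredient is an extension formula for Lipschitz functions that preserves strict inequalities at limit ordinals.

Our second result shows that the pathology disappears once the support condition holds uniformly. The convex theory then carries over to arbitrary bounded convex bodies: under the interior point assumption $F$ is continuous, and its selections extend from closed subsets of any absolute neighborhood retract (ANR). The closest earlier results known to us, apart from [9], are due to Tsar'kov [16], who related continuous near-best approximation to the homotopy of intersections with open balls, and to Alimov [1], who obtained such approximation for strict suns in dimension at most three. We also apply the result to the splitting problem of Repovš and Semenov [15].

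Sections 2 and 3 contain the definitions and their first consequences. The main results are stated in Section 4. The Chebyshev suns are constructed in Section 5, and the positive results are proved in Sections 6 and 7.

## 2. The uniform support condition

Let $E$ be a real Banach space. We write $\mathfrak B_R(x)$ for the closed ball with center $x$ and radius $R$, $\mathfrak B_R=\mathfrak B_R(0)$, and $h$ for the Hausdorff distance. A *convex body* is a closed convex set with nonempty interior. All convex bodies below are bounded. For a convex body $D$ and $\sigma>0$ put
$$D\ominus\sigma=\{x\in E\mid \mathfrak B_\sigma(x)\subset D\}.$$

**Remark 2.1.** Comparing support functions of convex bodies $D$ and $D'$, one sees that
$$h(D,D')\le\eta<\sigma\quad\Rightarrow\quad D\ominus\sigma\subset D'\ominus(\sigma-\eta).\tag{1}$$
Suppose that the convex bodies $D(t)$ and the sets $A(t)$ are Hausdorff continuous in $t$. By (1), the function $\operatorname{dist}(x,E\setminus D(t))$ is continuous in $(t,x)$. Hence the sets $\{(t,x)\mid x\in\operatorname{int}D(t)\}$ and $\{t\mid A(t)\cap\operatorname{int}D(t)\ne\emptyset\}$ are open.

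Following [9], we write $A\in\mathcal S(C)$ if $A$ is closed and satisfies the *support condition*: for all $\tau\in(0,1)$, $a\in A$ and $c\in C$,
$$A\cap\operatorname{int}(a+C-c)\ne\emptyset\quad\Rightarrow\quad A\cap\operatorname{int}\big(a+\tau(C-c)\big)\ne\emptyset.$$

**Definition 2.2.** A closed set $A$ satisfies the *uniform support condition* with respect to a convex body $C$ if for all $\tau\in(0,1)$, $\sigma>0$ and $R>0$ there is $\delta>0$ such that
$$A\cap\big((a+C-c)\ominus\sigma\big)\ne\emptyset\quad\Rightarrow\quad A\cap\big((a+\tau(C-c))\ominus\delta\big)\ne\emptyset\tag{2}$$
for all $a\in A\cap\mathfrak B_R$ and $c\in C$. The class of such sets is denoted by $\mathcal S_u(C)$.

Clearly $\mathcal S_u(C)\subset\mathcal S(C)$. Neither condition is affected by translating $A$ or $C$.

**Lemma 2.3.** *The class $\mathcal S_u(C)$ contains all closed convex sets. If $\dim E<\infty$ or $C$ is uniformly convex, then $\mathcal S_u(C)=\mathcal S(C)$.*

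**Proof.** For convex $A$, the homothety with center $a$ and ratio $\tau$ gives (2) with $\delta=\tau\sigma$.

Now let $A\in\mathcal S(C)$. Suppose that for some $\tau,\sigma,R$ and every $k$ the implication (2) fails with $\delta=1/k$ at points $a_k,c_k$. Choose $o_k\in A\cap((a_k+C-c_k)\ominus\sigma)$.

If $\dim E<\infty$, we may assume that $a_k\to a$, $c_k\to c$ and $o_k\to o$. Then $o\in A\cap\operatorname{int}(a+C-c)$, so there is $b\in A\cap\operatorname{int}(a+\tau(C-c))$. A fixed ball around $b$ lies in $a_k+\tau(C-c_k)$ for all large $k$, a contradiction.

Let $C$ be uniformly convex, with $0\in\operatorname{int}C$. Consider the Lipschitz function $\varrho(x)=\inf\{s>0\mid A\cap(x+sC)\ne\emptyset\}$ and put $x_k=a_k-\tau c_k$. Our assumption gives
$$\sup_k\varrho(a_k-c_k)<1,\qquad \varrho_k:=\varrho(x_k)\to\tau.$$
For large $k$ there is $b_k\in A\cap(x_k+\varrho_kC)$, by [9, Lemma 3.7 and Proposition 3.12]. Nearly best approximations are uniformly close to best ones when $\varrho$ is bounded away from $1$ [9, Lemma 5.6]. Since $a_k\in A\cap(x_k+\tau C)$, this yields $\|a_k-b_k\|\to0$. The support condition gives $\varrho\big(b_k+(x_k-b_k)/\varrho_k\big)=1$. The argument of $\varrho$ here differs from $a_k-c_k$ by a vector tending to zero, again a contradiction. □

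## 3. Suns and the support condition

A nonempty set $A\subset E$ is *proximinal* if each point of $E$ has a nearest point in $A$, and *Chebyshev* if that point is always unique. It is a *sun* if each $x\notin A$ has a nearest point $a$ which is also nearest to all points $a+s(x-a)$, $s\ge0$. It is a *strict sun* if it is proximinal and every nearest point has this property. Thus every Chebyshev sun is a strict sun.

**Lemma 3.1.** *A proximinal set $A$ is a strict sun if and only if $A\in\mathcal S(\mathfrak B_R)$ for all $R>0$.*

**Proof.** Let $a\in A$, $\|c\|\le R$ and $\tau\in(0,1]$. The interior of $a+\tau(\mathfrak B_R-c)$ misses $A$ exactly when $\|c\|=R$ and $a$ is nearest to $a-\tau c$. So the support conditions for all $R$ say together that a nearest point remains nearest along the whole ray. □

**Remark 3.2.** Without proximinality the support condition may be vacuous. If $p\in E^*$ does not attain its norm and $A=p^{-1}(\{0,1\})$, then no point outside $A$ has a nearest point, and $A\in\mathcal S(\mathfrak B_R)$ for every $R$. The real question therefore concerns sets for which nearest points exist.

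## 4. Main results

**Theorem 4.1.** *Let $Y\ne\{0\}$ be a separable Banach space, let $Z\subset Y$ be nonempty and boundedly compact, and let $L>1$. Then the space $E=Y\oplus_1\ell_1(\mathfrak c)$ contains a Chebyshev sun $A$ such that:*

(i) *each fiber of the metric projection onto $A$ is a straight line;*

(ii) *$A\cap Y=Z$, and there is an $L$-Lipschitz retraction $\pi:A\to Z$.*

**Theorem 4.2.** *Let $E=\ell_1(\mathfrak c)$ with its usual norm.*

(i) *Every nonempty compact metric space is homeomorphic to a retract of a Chebyshev sun in $E$.*

(ii) *There are a disconnected Chebyshev sun $A\subset E$ and a segment $T\subset E$ such that $rA\in\mathcal S(\mathfrak B_1)$ for all $r>0$ and $A\cap\operatorname{int}\mathfrak B_1(t)\ne\emptyset$ for all $t\in T$, but $F(t)=A\cap\mathfrak B_1(t)$ is not Hausdorff continuous and has no continuous selection on $T$.*

Taking the Cantor set in (i), we obtain a Chebyshev sun with continuum many components. Under the uniform support condition the picture is the opposite. Recall that convex subsets of normed spaces are ANRs, and so are open subsets of ANRs.

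**Theorem 4.3.** *Let $E$ be a Banach space, $T$ a metric space, and $A,C:T\to2^E$ Hausdorff continuous multifunctions. Suppose that each $C(t)$ is a bounded convex body and*
$$A(t)\in\mathcal S_u(C(t)),\qquad A(t)\cap\operatorname{int}C(t)\ne\emptyset,\qquad\forall t\in T.$$
*Put $F(t)=A(t)\cap C(t)$. Then:*

(i) *$F$ is Hausdorff continuous;*

(ii) *if $T$ is an ANR, then $F$ has a continuous selection, and every continuous selection of $F$ on a closed subset of $T$ extends to one on $T$.*

The numbers $\delta$ in Definition 2.2 may depend on $t$ in an arbitrary way.

**Theorem 4.4 (On retractions and the splitting problem).** *Let $C$ be a bounded convex body in a Banach space and let $A\in\mathcal S_u(C)$ be nonempty.*

(i) *If $A\cap\operatorname{int}C\ne\emptyset$, then $A\cap C$ is a retract of $C$.*

(ii) *For $B=-C$ and $X=A+\operatorname{int}B$ there are continuous maps $a:X\to A$ and $b:X\to B$ with $a(x)+b(x)=x$ for all $x\in X$.*

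**Remark 4.5.** For general bodies the interior point assumption cannot be dropped, even when the sets are convex (see [3]). For uniformly convex bodies, [9] dispenses with it and also gives uniformly continuous selections; Theorem 4.3 does not include those statements. The space in Theorem 4.1 is neither separable nor strictly convex, and we do not know whether a disconnected Chebyshev sun exists in a Banach space with either property.

## 5. Proofs of Theorems 4.1 and 4.2

We partition $E$ into lines and construct a 1-Lipschitz function $u$ that has slope one on each line and is strictly contractive between different lines. Its zero set is then a Chebyshev sun. The function $u$ will be the minimum of a family $(u_z)_{z\in Z}$, and the minimizing index will define the retraction.

For a real function $f$ on a normed space define its *defect* by
$$g_f(y,y')=\|y-y'\|-|f(y)-f(y')|.$$

**Lemma 5.1.** *Let $f$ be a 1-Lipschitz function on a normed space $V$, and let $x\in V$ satisfy $g_f(y,x)>0$ for all $y\ne x$. For $y\in V$ and $s\ge0$ put*
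$$\rho=\|y-x\|,\qquad\omega=\frac{1-e^{-s}}{1+\rho},$$
$$f_s^\pm(y)=(1-\omega)f(y)+\omega f(x)\pm(s-\omega\rho).\tag{3}$$
*Then:*

(a) *$0\le\omega<1$, $\ s-\omega\rho\ge0$, $\ f_0^\pm=f$, and $f_s^\pm(x)=f(x)\pm s$;*

(b) *$\left|\frac{\partial}{\partial s}f_s^\pm(y)\right|<1$ for $y\ne x$;*

(c) *$g_{f_s^\pm}(y,y')\ge e^{-s}g_f(y,y')$, with strict inequality if $s>0$ and $y\ne y'$.*

**Proof.** Statement (a) is immediate, because $1-e^{-s}\le s$. For the rest we may assume $f(x)=0$, so that $|f(y)|<\rho$ for $y\ne x$. We have
$$\frac{\partial}{\partial s}f_s^\pm(y)=\pm\Big(1-e^{-s}\,\frac{\rho\pm f(y)}{1+\rho}\Big).$$
For $y\ne x$ the fraction lies in $(0,2)$, which proves (b).

To prove (c), write
$$f_s^\pm=e^{-s}f+(1-e^{-s})\,q\pm s,\qquad q(y)=\frac{\rho}{1+\rho}\,\big(f(y)\mp1\big).$$
It suffices to show that $g_q(y,y')>0$ for $y\ne y'$. Put $\rho'=\|y'-x\|$ and assume that $\rho\ge\rho'$. Then $y\ne x$, and hence $|f(y)\mp1|<1+\rho$. The identity
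$$q(y)-q(y')=\frac{\rho'}{1+\rho'}\big(f(y)-f(y')\big)+\frac{f(y)\mp1}{1+\rho}\cdot\frac{\rho-\rho'}{1+\rho'}$$
gives
$$|q(y)-q(y')|\le\Big(\rho'+\frac{|f(y)\mp1|}{1+\rho}\Big)\frac{\|y-y'\|}{1+\rho'}<\|y-y'\|.\qquad\square$$

Let $Y$ and $E$ be as in Theorem 4.1. Identify $\mathfrak c$ with its initial ordinal, and let $e_\alpha$, $\alpha<\mathfrak c$, be the unit vectors of $\ell_1(\mathfrak c)$. For $\alpha\le\mathfrak c$ let $E_\alpha$ be the closed span of $Y$ and $\{e_\beta\mid\beta<\alpha\}$, and let $Q_\alpha:E\to E_\alpha$ be the coordinate projection. The space $E$ has cardinality $\mathfrak c$. Since supports are countable and $\mathfrak c$ has uncountable cofinality, $E=\bigcup_{\alpha<\mathfrak c}E_\alpha$.

**Lemma 5.2.** *There are points $x_\alpha\in E_\alpha$ such that the lines $\Lambda_\alpha=x_\alpha+\mathbb Re_\alpha$, $\alpha<\mathfrak c$, form a partition of $E$.*

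**Proof.** Well-order $E$ in type $\mathfrak c$, and let $x_\alpha$ be the first point of $E_\alpha\setminus\bigcup_{\beta<\alpha}\Lambda_\beta$. This set is nonempty: there are fewer than $\mathfrak c$ earlier lines, and each meets $Y$ in at most one point. For $\beta<\alpha$ we have $\Lambda_\beta\subset E_\alpha$ and $\Lambda_\alpha\cap E_\alpha=\{x_\alpha\}$, so the lines are disjoint.

If a point $w\in E_\gamma$ were never covered, it would be preceded by the $\mathfrak c$ distinct points $x_\alpha$, $\alpha\ge\gamma$. This is impossible. □

**Lemma 5.3.** *Let $Z$ be as in Theorem 4.1 and $\theta\in(0,1)$. There are functions $u_z:E\to\mathbb R$, $z\in Z$, such that $u_z(y)=\theta\|y-z\|$ for $y\in Y$ and:*

(i) *each $u_z$ is 1-Lipschitz;*

(ii) *$u_z(y)+u_{z'}(y)\ge\theta\|z-z'\|$ for all $y$ and all $z\ne z'$;*

(iii) *for each $y$, the function $z\mapsto u_z(y)$ is lower semicontinuous;*

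(iv) *if $y\ne y'$ and $g_{u_z}(y,y')=0$, then $y$ and $y'$ lie on the same line $\Lambda_\gamma$.*

*Moreover, the minimum $u=\min_z u_z$ is attained at each point, and*
$$u(x_\alpha+te_\alpha)=u(x_\alpha)+t,\qquad\forall\alpha<\mathfrak c,\ \forall t\in\mathbb R.\tag{4}$$

**Proof.** By (i) we have $u_z(y)\ge\theta\|z\|-\|y\|$. So (i), (iii) and bounded compactness of $Z$ always imply that the minimum is attained.

Write $g_z=g_{u_z}$. We extend the functions to $E_\alpha$ by transfinite induction. Along with (i)–(iv) on $E_\alpha$ we maintain
$$g_z(y,y')\ge e^{-\|y-Q_\beta y\|}\,g_z(Q_\beta y,Q_\beta y'),\qquad y,y'\in E_\alpha,\ \beta\le\alpha.\tag{5}$$
On $E_0=Y$ all these statements hold, because $\theta<1$.

*Successor step.* Suppose that the functions are defined on $E_\alpha$. Choose $z_\alpha\in Z$ minimizing $u_z(x_\alpha)$. The only line of the partition through $x_\alpha$ is $\Lambda_\alpha$, and it meets $E_\alpha$ only at $x_\alpha$. Thus (iv) allows us to apply Lemma 5.1 to every $u_z$, with $V=E_\alpha$ and $x=x_\alpha$. For $y\in E_\alpha$ put
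$$u_z(y+te_\alpha)=\begin{cases}(u_z)^-_{|t|}(y),& z=z_\alpha\text{ and }t<0,\\[2pt](u_z)^+_{|t|}(y),&\text{otherwise.}\end{cases}$$
By Lemma 5.1(a), this extends $u_z$ and gives (4) on $\Lambda_\alpha$.

The numbers $\omega$ and $\rho$ in (3) do not depend on $z$, and at most one index receives the minus sign. Hence, for $z\ne z'$,
$$(u_z+u_{z'})(y+te_\alpha)\ge(1-\omega)(u_z+u_{z'})(y)+\omega\,(u_z+u_{z'})(x_\alpha),$$
which proves (ii). The function $z\mapsto(u_z)^+_{|t|}(y)$ is lower semicontinuous, and it remains so when its value at $z_\alpha$ is lowered. This proves (iii).

Let $p=y+te_\alpha$ and $p'=y'+t'e_\alpha$, with $y,y'\in E_\alpha$. Since $\|p-p'\|=\|y-y'\|+|t-t'|$, we have
$$g_z(p,p')\ge g_z(y+te_\alpha,\,y'+te_\alpha)+g_z(y'+te_\alpha,\,y'+t'e_\alpha).\tag{6}$$
By Lemma 5.1 the first term on the right is at least $e^{-|t|}g_z(y,y')$, and the second is nonnegative. This gives (i). It also gives (5), because $\|p-Q_\beta p\|=\|y-Q_\beta y\|+|t|$ for $\beta\le\alpha$.

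Suppose that $p\ne p'$ and $g_z(p,p')=0$. If $t=t'=0$, then (iv) holds by induction. Otherwise we may assume, by symmetry, that $t\ne0$. Both terms in (6) vanish. Lemma 5.1(c) forces $y=y'$, and so $t\ne t'$. Lemma 5.1(b) then forces $y'=x_\alpha$. Therefore $p,p'\in\Lambda_\alpha$.

*Limit step.* Let $\alpha\le\mathfrak c$ be a limit ordinal. Then $Q_\beta y\to y$ as $\beta\uparrow\alpha$ for each $y\in E_\alpha$. Extend the functions by continuity. Properties (i), (ii) and (5) pass to the limit. So does (iii), since $u_z(Q_\beta y)\to u_z(y)$ uniformly in $z$.

Suppose that $y\ne y'$ and $g_z(y,y')=0$. By (5), $g_z(Q_\beta y,Q_\beta y')=0$ for all $\beta<\alpha$. For all large $\beta$ these two projections are distinct, so they lie on a common line $\Lambda_\gamma$. The index $\gamma$ is the only coordinate in which they differ, and hence it does not depend on $\beta$. Passing to the limit, we obtain $y,y'\in\Lambda_\gamma$. □

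**Proof of Theorem 4.1.** Apply Lemma 5.3 with $\theta=1/L$ and put $A=\{y\in E\mid u(y)=0\}$. Then $A$ is closed and $A\cap Y=Z$. By (4), each $\Lambda_\alpha$ contains exactly one point $a_\alpha$ of $A$, and
$$\|y-a_\alpha\|=|u(y)|,\qquad\forall y\in\Lambda_\alpha.$$

Let $y$ and $y'$ lie on different lines, with $u(y)\ge u(y')$. Choosing $z$ such that $u(y')=u_z(y')$, we get from Lemma 5.3(iv) that
$$0\le u(y)-u(y')\le u_z(y)-u_z(y')<\|y-y'\|.$$
Consequently, for $y\in\Lambda_\alpha$ and $a\in A\setminus\{a_\alpha\}$,
$$\|y-a\|>|u(y)-u(a)|=\|y-a_\alpha\|.$$
So $a_\alpha$ is the unique nearest point for every $y\in\Lambda_\alpha$. As the lines cover $E$, the set $A$ is a Chebyshev sun, and (i) holds.

For $a\in A$ there is $z\in Z$ with $u_z(a)=0$, and it is unique by Lemma 5.3(ii). Denote it by $\pi(a)$. Then $\pi$ is the identity on $Z$. If $\pi(a)=z\ne z'=\pi(a')$, then
$$\theta\|z-z'\|\le u_z(a)+u_{z'}(a)=u_{z'}(a)-u_{z'}(a')\le\|a-a'\|.$$
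This proves (ii). □

**Proof of Theorem 4.2.** Every compact metric space embeds topologically into the cube $\prod_k[0,2^{-k}]\subset\ell_1$. Since $\ell_1\oplus_1\ell_1(\mathfrak c)$ is linearly isometric to $\ell_1(\mathfrak c)$, statement (i) follows from Theorem 4.1.

For (ii) take $Y=\mathbb R$, $Z=\{0,3/2\}$, $L=5/4$ and $T=[0,3/2]\subset Y$. The set $A$ retracts onto $Z$, so it is disconnected. Each $rA$ is a Chebyshev sun and belongs to $\mathcal S(\mathfrak B_1)$ by Lemma 3.1. Each $\operatorname{int}\mathfrak B_1(t)$, $t\in T$, meets $Z$.

The Lipschitz bound gives $\pi(F(0))=\{0\}$ and $\pi(F(3/2))=\{3/2\}$. If $f$ were a continuous selection, then $\pi\circ f$ would be a nonconstant continuous map from $T$ to $Z$. If $F$ were Hausdorff continuous, then $t\mapsto\pi(F(t))$ would be a nonconstant continuous map from $T$ to the finite space of nonempty subsets of $Z$. Both are impossible. □

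## 6. Contraction of spheres in the intersection

By a *copy* of $C$ we mean a set $x+sC$ with $x\in E$ and $0<s\le1$. A *$k$-cell* is a space $Q$ homeomorphic to the closed Euclidean $k$-ball, and $\partial Q$ is its boundary sphere.

**Proposition 6.1.** *Let $A\in\mathcal S_u(C)$, let $D$ be a copy of $C$, and let $Q$ be a $(k+1)$-cell, $k\ge0$. Every continuous map $f:\partial Q\to A\cap\operatorname{int}D$ extends to a continuous map $Q\to A\cap\operatorname{int}D$.*

We argue by induction on $k$. The next lemma fills a sphere except for finitely many holes, each lying in a copy of at most half the size.

**Lemma 6.2.** *Suppose that Proposition 6.1 holds for all copies of $C$ and all spheres of dimension less than $k$. Let $D,Q,f$ be as in that proposition. Then $Q$ is a finite union of $(k+1)$-cells $Q_i$, which meet each other and $\partial Q$ only along their boundaries, and $f$ extends continuously to $\bigcup_i\partial Q_i$ so that*
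$$f(\partial Q_i)\subset A\cap\operatorname{int}D_i,$$
*where $D_i\subset\operatorname{int}D$ is a copy of $C$ and $\operatorname{diam}D_i\le\frac12\operatorname{diam}D$.*

**Proof.** After a translation, $0\in A\cap\operatorname{int}D$. Let $\mu$ be the Minkowski functional of $D$. Choose $\lambda_0\in(1/2,1)$ with $\mu\circ f\le\lambda_0$, and choose $\sigma,R>0$ with $\mathfrak B_{2\sigma}\subset D\subset\mathfrak B_R$.

We claim that there is $\delta>0$ such that, for all $\lambda\in[1/2,1]$ and $a\in A\cap\lambda D$, some $b\in A$ satisfies
$$\mu(b-a/2)<\lambda/2-2\delta.\tag{7}$$
Write $D=x+sC$. There is $c\in C$ such that
$$\mathfrak B_\sigma\subset\lambda D=a+\lambda s(C-c)\subset a+C-c.$$
Apply (2) with $\tau=s/4$. We obtain $\delta_0>0$, independent of $a$ and $\lambda$, and a point $b\in A$ with
$$\mathfrak B_{\delta_0}(b)\subset a+\tfrac s4(C-c)\subset a+\tfrac{\lambda s}2(C-c)=\tfrac a2+\tfrac\lambda2D.$$
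Thus $\mu(b-a/2)\le\lambda/2-\delta_0/R$, which proves the claim. Decreasing $\delta$, assume that $\lambda_0+2\delta<1$, and put $\eta=\delta/(k+1)$.

Now let $\lambda\in[1/2,\lambda_0]$ and let $\varphi:S^k\to A\cap\lambda D$ be continuous. Triangulate $S^k$ so finely that $\mu(\varphi(p)-\varphi(p'))<\eta$ whenever $p,p'$ lie in one simplex. For each simplex $\Delta$, of dimension $j$, let $a_\Delta$ be the image of one of its vertices, and put
$$V_\Delta=\{v\mid\mu(v-a_\Delta/2)<\lambda/2-2\delta+j\eta\},$$
$$W_\Delta=\{v\mid\mu(v-a_\Delta/2)<\lambda/2+(j+1)\eta\}.$$
These sets are interiors of copies of $C$, and they meet $A$ by (7). Sublinearity of $\mu$ gives $V_{\Delta'}\subset V_\Delta$ and $W_{\Delta'}\subset W_\Delta$ for each face $\Delta'$ of $\Delta$. It also gives
$$\varphi(\Delta)\cup V_\Delta\subset W_\Delta,\qquad V_\Delta\subset(\lambda-\delta)D,\qquad\overline{W_\Delta}\subset(\lambda+\delta)D\subset\operatorname{int}D.$$
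Finally, $\operatorname{diam}W_\Delta\le(\lambda_0/2+\delta)\operatorname{diam}D\le\frac12\operatorname{diam}D$.

We construct a continuous map $\varphi':S^k\to A\cap(\lambda-\delta)D$ with $\varphi'(\Delta)\subset A\cap V_\Delta$ for all $\Delta$. Choose its values at the vertices first. Then extend over the simplices in order of increasing dimension. This is possible because their boundaries have dimension less than $k$.

On the shell $S^k\times[0,1]$ prescribe $\varphi$ at one end and $\varphi'$ at the other. For the same reason we can extend this map successively over the prisms $\Delta\times[0,1]$ with $\dim\Delta<k$, taking values in $A\cap W_\Delta$. The remaining prisms are $(k+1)$-cells, and the boundary of each is mapped into the corresponding $A\cap W_\Delta$.

Start with $\varphi=f$ and $\lambda=\lambda_0$. Repeat the construction with $\varphi'$ and $\lambda-\delta$ until the parameter falls below $1/2$. Regard $Q$ as the union of these finitely many shells and a central cell. The boundary of the central cell is mapped into $A\cap\operatorname{int}(\frac12D)$. This cell and the unfilled prisms are the required $Q_i$. □

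**Proof of Proposition 6.1.** Assume the statement in dimensions less than $k$; for $k=0$ this assumption is empty. Apply Lemma 6.2 to $Q$, then to each resulting cell, and so on.

After $j$ steps we have finitely many cells. The boundary of each is mapped into the intersection of $A$ with a copy of $C$ of diameter at most $2^{-j}\operatorname{diam}D$. Since that copy is convex, we can extend the map over the cell with values in it. This gives a continuous map $f_j:Q\to E$ extending $f$.

The copies used at successive steps are nested. Hence
$$\|f_{j+1}(p)-f_j(p)\|\le2^{-j}\operatorname{diam}D,\qquad\operatorname{dist}(f_j(p),A)\le2^{-j}\operatorname{diam}D$$
for all $p\in Q$. The uniform limit is a continuous extension of $f$ with values in $A$. Its image lies in the finite union of the closed copies from the first step, and therefore in $\operatorname{int}D$. □

## 7. Proofs of Theorems 4.3 and 4.4

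**Proof of Theorem 4.3(i).** Fix $t_0\in T$ and $\varepsilon>0$, and write $A_0=A(t_0)$, $C_0=C(t_0)$. Choose $\sigma$, $R$ and $\tau$ such that
$$A_0\cap(C_0\ominus2\sigma)\ne\emptyset,\qquad C_0+\mathfrak B_1\subset\mathfrak B_R,\qquad\tau\operatorname{diam}C_0<\varepsilon.$$
Take $\delta$ from Definition 2.2 and put $\eta=\frac14\min\{\delta,\sigma,\varepsilon,1\}$.

Let $a\in A_0$ and $c\in C_0$ satisfy $\|a-c\|<2\eta$. Then the premise of (2) holds, so there is $b\in A_0$ with
$$\mathfrak B_\delta(b)\subset a+\tau(C_0-c)\subset a+C_0-c.$$
Thus every $a\in A_0$ with $\operatorname{dist}(a,C_0)<2\eta$ is within $\varepsilon$ of a point $b\in A_0\cap(C_0\ominus2\eta)$.

Suppose that $h(A(t),A_0)<\eta$ and $h(C(t),C_0)<\eta$. By (1), each such $b$ is within $\eta$ of $F(t)$. So each point of $F(t_0)$ is within $\varepsilon+\eta$ of $F(t)$. Conversely, each point of $F(t)$ is within $\eta$ of some $a\in A_0$ with $\operatorname{dist}(a,C_0)<2\eta$, and hence within $\varepsilon+\eta$ of $F(t_0)$. Therefore $h(F(t),F(t_0))<2\varepsilon$. □

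For (ii) we need two known results. The first is a special case of [13, Theorem 1.2].

**Proposition 7.1 (Michael).** *Let $\Delta$ be a simplex, $W$ a completely metrizable space, and $G:\Delta\to2^W$ a lower semicontinuous multifunction with nonempty closed values. Suppose that every sphere in a value of $G$ contracts in that value. Suppose also that each neighborhood $U$ of a point of $\bigcup_pG(p)$ contains a neighborhood $U'$ such that, for all $p$, every sphere in $U'\cap G(p)$ contracts in $U\cap G(p)$. Then each continuous selection of $G$ on $\partial\Delta$ extends to $\Delta$.*

**Proposition 7.2 ([8, Chapter IV]).** *For every open cover $\mathcal U$ of an ANR $T$ there are a simplicial complex $K$ with the weak topology and continuous maps $\psi:T\to K$ and $\chi:K\to T$ such that, for each $t$, some member of $\mathcal U$ contains both $t$ and $\chi(\psi(t))$.*

Under the assumptions of Theorem 4.3, call a multifunction $D$ *admissible* if $D(t)=x(t)+s(t)C(t)$ with continuous $x$ and $s$, where $0<s\le1$ and $A(t)\cap\operatorname{int}D(t)\ne\emptyset$ for all $t$. Such a multifunction is Hausdorff continuous.

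**Lemma 7.3.** *If $T$ is an ANR and $D$ is admissible, then $t\mapsto A(t)\cap D(t)$ has a continuous selection.*

**Proof.** It suffices to find an admissible $D'$ with
$$D'(t)\subset D(t),\qquad\operatorname{diam}D'(t)=\tfrac12\operatorname{diam}D(t).\tag{8}$$
Indeed, iteration then gives a nested sequence of admissible multifunctions. Each has a continuous selection, by Remark 2.1 and a partition of unity. These selections converge locally uniformly to a selection of $A(t)\cap D(t)$.

*Step 1: creating a margin.* By Remark 2.1 and a partition of unity, choose a continuous $c(t)\in\operatorname{int}D(t)$. In the same way, choose a continuous $\lambda:T\to(0,1)$ such that
$$D_1(t)=c(t)+\lambda(t)(D(t)-c(t))$$
is admissible. Here we use that the suitable values of $\lambda(t)$ form a nonempty interval, and that each remains suitable near $t$. The function
$$\sigma(t)=(1-\lambda(t))\operatorname{dist}(c(t),E\setminus D(t))$$
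is positive and continuous, and $D_1(t)\subset D(t)\ominus\sigma(t)$.

Choose an open cover of $T$ so fine that any two points $t,t'$ of one member satisfy
$$h(A(t),A(t'))<\sigma(t')/4,\qquad h(D(t),D(t'))<\sigma(t')/2.\tag{9}$$
Take $K,\psi,\chi$ from Proposition 7.2.

*Step 2: selecting over the complex.* We construct a continuous $v:K\to E$ with
$$v(p)\in A(\chi(p))\cap\operatorname{int}D_1(\chi(p)).$$
Choose its values at the vertices, and proceed by skeleta. For a simplex $\Delta$ put
$$W=\{(p,y)\in\Delta\times E\mid y\in\operatorname{int}D_1(\chi(p))\},\qquad G(p)=W\cap\big(\{p\}\times A(\chi(p))\big).$$
The set $W$ is open in $\Delta\times E$. Hence it is completely metrizable and $G$ is lower semicontinuous. The values of $G$ are nonempty and closed in $W$, and spheres in them contract by Proposition 6.1.

To check the local condition at a point $(p_0,a)\in G(p_0)$, consider the copies
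$$H(p)=a+\tau\big(D_1(\chi(p))-a\big).$$
For a small fixed $\tau$ and all $p$ near $p_0$, they lie in $D_1(\chi(p))$ and in a prescribed neighborhood of $a$, and their interiors contain a fixed ball around $a$. Proposition 6.1, applied to $H(p)$, gives the local condition. So Proposition 7.1 extends $v$ from $\partial\Delta$ to $\Delta$.

*Step 3: halving.* Put $f=v\circ\psi$, and for $t\in T$ let $t'=\chi(\psi(t))$. By (1) and (9),
$$f(t)\in D(t)\ominus\tfrac12\sigma(t'),\qquad\operatorname{dist}(f(t),A(t))<\tfrac14\sigma(t').$$
The set $D'(t)=f(t)+\frac12(D(t)-f(t))$ contains $\mathfrak B_{\sigma(t')/4}(f(t))$, so its interior meets $A(t)$. Thus $D'$ is admissible and satisfies (8). □

**Proof of Theorem 4.3(ii).** Lemma 7.3 with $D=C$ gives a continuous selection. Now let $f_0$ be a continuous selection of $F$ on a nonempty closed set $T_0\subset T$. By Michael's theorem for multifunctions with closed convex values [12], it extends to a continuous map $x$ with $x(t)\in C(t)$ for all $t$. Put
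$$J(t)=\big\{\lambda\in(0,1]\ \big|\ A(t)\cap\operatorname{int}\big(x(t)+\lambda(C(t)-x(t))\big)\ne\emptyset\big\}$$
and $m(t)=\inf J(t)$. Each $J(t)$ is an interval containing $1$. By Remark 2.1, each set $\{t\mid\lambda\in J(t)\}$ is open, so $m$ is upper semicontinuous. The support condition gives $m=0$ on $T_0$.

Write $d(t)=\operatorname{dist}(t,T_0)$. For each $w\notin T_0$ choose $\lambda_w\in J(w)$ with $\lambda_w<m(w)+d(w)$. Choose an open neighborhood $U_w$ of $w$, contained in the ball of radius $d(w)/2$ around $w$, on which $\lambda_w\in J(t)$. Averaging the numbers $\lambda_w$ with a partition of unity subordinate to $\{U_w\}$, we obtain a continuous function $\lambda(t)\in J(t)$ on $T\setminus T_0$.

If $t\in U_w$, then the distance from $w$ to $t$ is at most $d(t)$. Hence upper semicontinuity of $m$ implies that $\lambda(t)\to0$ as $t$ tends to a point of $T_0$.

The open set $T\setminus T_0$ is an ANR. On it, Lemma 7.3 gives a continuous map
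$$f(t)\in A(t)\cap\big(x(t)+\lambda(t)(C(t)-x(t))\big)\subset F(t).$$
Since $\|f(t)-x(t)\|\le\lambda(t)\operatorname{diam}C(t)$, the maps $f$ and $f_0$ together form a continuous selection on $T$. □

**Proof of Theorem 4.4.** For (i), apply Theorem 4.3(ii) to the constant multifunctions $A$ and $C$ on $T=C$, and extend the identity map of $A\cap C$.

For (ii), the set $X$ is open and hence is an ANR. For each $x\in X$ the interior of $x+C$ meets $A$. Theorem 4.3(ii) gives a continuous map $a(x)\in A\cap(x+C)$, and we put $b(x)=x-a(x)$. □
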